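\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{What Choices Alone Reveal about Sequential Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the drift-diffusion model with an arbitrary symmetric, time-varying boundary when the analyst observes choices but not decision times. Every such model is a random utility model: it makes the same choices as an agent who is stopped at an exogenous random time, whose distribution we give explicitly. Nevertheless, the choice probabilities determine the boundary, and hence the decision times. The choice probabilities of two models cross no more often than their boundaries do. As a result, Luce's product rule fails in one direction when quick decisions are more accurate, and in the other when they are less accurate. We also characterize the finite sets of choice probabilities that some boundary, or some decreasing boundary, can generate, and give sharp out-of-sample bounds.
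\end{abstract}

\section{Introduction}

Most data on stochastic choice record what was chosen and not how long the choice took. Such data are usually analyzed with logit, probit, or another random utility model. When decision times are recorded, a leading model is instead the drift-diffusion model (DDM), in which the agent watches a Brownian signal of the utility difference and stops when it reaches a boundary. With a constant boundary the two approaches agree, because the DDM then generates logit choice.

Fudenberg, Strack, and Strzalecki (2015, 2018; henceforth FSS) show that optimal sampling leads to a time-varying boundary once the agent is unsure how much is at stake. They also show that the direction in which the boundary moves governs the relation between speed and accuracy. An agent who is stopped exogenously is more accurate when she is slower, which is a \emph{speed-accuracy tradeoff}. An agent with a decreasing boundary is more accurate when she is faster, which they call \emph{speed-accuracy complementarity}.\footnote{Theorem numbers for FSS refer to the 2015 version. Throughout, ``increasing'' and ``decreasing'' are meant weakly.}

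We ask how much of this survives when the decision times are discarded. Can choices alone distinguish endogenous from exogenous stopping? Are they still consistent with random utility? Does the relation between speed and accuracy leave any trace in them?

Theorem 1 shows that for every boundary there is one exogenous random stopping time that reproduces the agent's choice probabilities at all utility differences. Thus every DDM is a probit model with a random scale, and in particular a random utility model. Within the class of DDMs, however, nothing is lost by discarding the times. Theorem 2 shows that choice probabilities determine the boundary, and so determine the joint distribution of choices and times up to the unit of time.

Theorem 3 is a finite version of this result: the choice probabilities of two DDMs, as functions of the utility difference, cross no more often than the two boundaries. It yields restrictions that can be tested without knowing the utilities (Theorem 4). For example, suppose that $x$ is chosen over $y$, and $y$ over $z$, each with probability $0.75$. Under speed-accuracy complementarity, $x$ must be chosen over $z$ with probability between $0.900$ and $0.912$, whatever the shape of the boundary. In a DDM with a speed-accuracy tradeoff, this probability is at most $0.900$.

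Finally, Theorem 5 gives all of the restrictions that the model places on choice probabilities at finitely many utility differences. For instance, $2k-1$ probabilities come from a DDM if and only if they come from an agent who checks her evidence at just $k$ dates, and those dates and her thresholds are unique. A parallel result describes the data that are consistent with speed-accuracy complementarity. In both cases two extreme models give sharp bounds on every unobserved choice probability.

The closest work on identification is Fudenberg, Newey, Strack, and Strzalecki (2020). They characterize and identify the DDM with a general boundary from the joint distribution of choices and times, reading the boundary off the choice odds at each date. Baldassi et al.\ (2020) use choices and mean times to axiomatize the constant-boundary model, and the inverse first-passage problem recovers a boundary from the distribution of times (see Ekstr\"om and Janson, 2016). Our results use no information about times. Webb (2019) derives a random utility representation from accumulation models, in which the distribution of the errors depends on the response time and therefore on the menu. Theorem 1 gives a single distribution of utilities for all binary menus.

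Formulas for choice probabilities are classical for constant and linear boundaries (Wald, 1947; Anderson, 1960). For a constant boundary, Theorem 1 reduces to the representation of the logistic law as a normal scale mixture due to Andrews and Mallows (1974) and Stefanski (1991). Our proofs borrow three ideas. The first is the use of time inversion to decompose a path at its last zero (e.g., Pitman and Yor, 1981). The second is Sturm's method of counting sign changes in parabolic equations (Matano, 1982; Angenent, 1988). The third is the Markov--Krein notion of principal representations of moments (Karlin and Studden, 1966). That theory is linear, whereas choice probabilities are not linear in the boundary, so Theorem 5 needs a separate proof.

\section{Choice Probabilities and DDMs}

\subsection{Observables}

The agent chooses between $l$ and $r$, whose utilities differ by $\delta=u(l)-u(r)$. She observes
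\[
Z_t=\delta t+B_t,
\]
where $B$ is a standard Brownian motion. Setting the volatility to one fixes the unit of utility.

A \emph{boundary} is a lower semicontinuous function $b:(0,\infty)\to[0,\infty]$ with $\liminf_{t\downarrow0}b(t)>0$. Its \emph{deadline} is $H=\inf\{t:b(t)=0\}\in(0,\infty]$. Later values are irrelevant, so we require $b=0$ after $H$. The agent stops at
\[
\tau=\inf\{t>0:|Z_t|\ge b(t)\}
\]
and chooses according to the sign of $Z_\tau$. If she never stops, she learns $\delta$ and takes the better item. Ties are broken by a fair coin.

\begin{definition}
A \emph{rule} is a pair $\rho=(\lambda,b)$. With probability $\lambda\in[0,1)$ the agent \emph{lapses} and flips a coin at time zero, and otherwise she uses the boundary $b$. A \emph{DDM} is a rule with $\lambda=0$, with $b$ finite everywhere, and with $\tau<\infty$ almost surely for every $\delta$.
\end{definition}

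Our interest is in DDMs; the other rules serve as benchmarks and as limits. The agent uses the same rule in every menu, as a Bayesian with a fixed prior would. The analyst observes only $p_\rho(\delta)$, the probability of choosing $l$. By symmetry $p_\rho(-\delta)=1-p_\rho(\delta)$, so it is enough to consider $\delta>0$.

Two rules give familiar models. A constant boundary $a$ gives the logit $p(\delta)=1/(1+e^{-2a\delta})$. A pure deadline, with $b=\infty$ before $H$, gives the probit $p(\delta)=\Phi(\delta\sqrt H)$, where $\Phi$ is the standard normal cdf.

\subsection{Exogenous Stopping and Random Utility}

Binary choice probabilities are consistent with \emph{random utility} if a single distribution over utility functions generates them in all menus. It is not enough that they be an increasing function of the utility difference.\footnote{Take items with utilities $0,\dots,6$, and let $p(1)=p(2)=1/2$ and $p(\delta)=1$ for $\delta\ge3$. Given a random ranking, let $s_{ij}\in\{0,1\}$ indicate that $i$ is ranked above $j$. Suppose $i<j<k$, both gaps are at most $2$, and $k-i\ge3$. Then $s_{ij}+s_{jk}$ is at most $1$ and has mean $1$, so it equals $1$. Taking in turn $k=5$, $i=0$, and $k=6$ gives $s_{13}=s_{23}=s_{24}=s_{34}$, which contradicts $s_{13}+s_{34}=1$.}

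Let $\beta^t$ be a Brownian bridge from $0$ to $0$ on $[0,t]$, and define
\begin{equation}\label{eq:R}
R(t)=(1-\lambda)\,\mathbb P\big[\,|\beta^t_s|<b(s)\text{ for all }s\in(0,t]\,\big].
\end{equation}

\begin{theorem}
For every rule there is a random time $T\in[0,\infty]$ with $\mathbb P[T>t]=R(t)$ for all $t>0$, and
\begin{equation}\label{eq:mix}
p_\rho(\delta)=\mathbb E\,\Phi\big(\delta\sqrt T\big)\qquad\text{for all }\delta\ne0.
\end{equation}
No other distribution of $T$ satisfies \eqref{eq:mix}. In a DDM, $0<T<\infty$ almost surely, and $T$ first-order stochastically dominates $\tau$ for every $\delta$. Moreover, the choice probabilities in all binary menus are generated by the random utility
\[
U(x)=u(x)+\frac{\varepsilon_x}{\sqrt{2T}},
\]
where the $\varepsilon_x$ are standard normal, independent of each other and of $T$.
\end{theorem}

To see why the bridge appears, let $\delta>0$, let the signal run forever, and consider the last time $L$ at which it equals zero. If the agent is still sampling at $L$, she will choose correctly. Before $L$ the signal is a Brownian bridge, which is symmetric, so if she stops earlier her choice is a fair coin. Her accuracy therefore depends only on the chance that a bridge stays inside the boundary. This chance falls with the length of the bridge, so it is the survival function of a random time.

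The right side of \eqref{eq:mix} describes an agent who is interrupted at a time $T$ that is independent of her signal. Such an agent displays a speed-accuracy tradeoff. Thus no choice data can reject exogenous stopping in favor of a DDM, even when the two have opposite implications for decision times.

\subsection{Identification}

\begin{theorem}\
\begin{enumerate}
\item If two rules have the same choice probabilities on a set of $\delta$ with an accumulation point in $(0,\infty)$, then they are the same rule.
\item Suppose that two DDMs, with utilities $u_1,u_2$ and boundaries $b_1,b_2$, have the same choice probabilities in all binary menus, and that the range of $u_1$ is a nondegenerate interval. Then for some $\kappa>0$, $u_2-\kappa u_1$ is constant and $b_2(t)=b_1(\kappa^2t)/\kappa$. Hence the two models have the same joint distribution of choices and times, up to the unit of time.
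\end{enumerate}
\end{theorem}

The idea is that choices reveal $R$, which gives the density of the unstopped signal along the line $z=0$. That density is even in $z$ and solves the heat equation, so its values on this line determine it out to the boundary.

The next result limits how often two different rules can agree. A function has $m$ \emph{sign changes} if the longest increasing sequence of points at which it takes nonzero values of alternating sign has length $m+1$. Its \emph{first sign} is its sign at the start of such a sequence. For two rules, let
\[
\chi(0)=\operatorname{sgn}(\lambda_2-\lambda_1),\qquad \chi(t)=\operatorname{sgn}\big(b_1(t)-b_2(t)\big)\quad\text{for }t>0,
\]
with $\chi(t)=0$ if both boundaries are infinite. Thus $\chi(t)>0$ when rule 1 is more reluctant to stop at $t$. The number of sign changes of $\chi$ is the number of times the rules \emph{cross}.

\begin{theorem}
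If two distinct rules cross at most $m$ times, then $p_{\rho_1}-p_{\rho_2}$ has at most $m$ zeros in $(0,\infty)$, counted with multiplicity. If it has exactly $m$, then the rules cross exactly $m$ times, and the sign of $p_{\rho_1}-p_{\rho_2}$ for large $\delta$ is the first sign of $\chi$.
\end{theorem}

Easy problems are decided early, so accuracy at large $\delta$ reflects the early part of the boundary. One consequence of the theorem is that $m+1$ choice probabilities identify the boundary within any family whose members cross at most $m$ times.

\subsection{Speed and Accuracy}

By Theorem 1 of FSS, a DDM displays speed-accuracy complementarity, independence, or a tradeoff according to whether $b$ is decreasing, constant, or increasing. To find the counterparts of these properties in choice data, define the log odds and the normal score
\[
\ell(\delta)=\log\frac{p(\delta)}{1-p(\delta)},\qquad \zeta(\delta)=\Phi^{-1}(p(\delta)).
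\]

\begin{theorem}
In any DDM:
\begin{enumerate}
\item $\zeta$ is strictly concave on $[0,\infty)$.
\item If $b$ is decreasing (increasing) and not constant, then $\ell(\delta)/\delta$ is strictly increasing (decreasing) on $(0,\infty)$.
\item $\ell$ is linear if and only if $b$ is constant.
\end{enumerate}
\end{theorem}

Let $u(x)>u(y)>u(z)$, and write $\ell_{xy}$ and $\zeta_{xy}$ for the log odds and normal score of choosing $x$ over $y$. The product rule of Luce (1959) requires $\ell_{xz}=\ell_{xy}+\ell_{yz}$. By Theorem 4, it holds at all utility levels exactly when speed and accuracy are independent. Otherwise,
\begin{align*}
\ell_{xz}&>\ell_{xy}+\ell_{yz}&&\text{under speed-accuracy complementarity,}\\
\ell_{xz}&<\ell_{xy}+\ell_{yz}&&\text{under a speed-accuracy tradeoff.}
\end{align*}
In every DDM we also have $\zeta_{xz}<\zeta_{xy}+\zeta_{yz}$. A decreasing boundary thus places the choice between $x$ and $z$ between the logit and probit predictions, which gives the numbers in the introduction. The narrowness of this band makes the model easy to reject. It also means that estimating the boundary from choices alone would take very large samples.

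Part (1) shows that the converse of Theorem 1 fails. If $p(\delta)=\frac12\Phi(\delta)+\frac12\Phi(2\delta)$, then $\zeta(\delta)-\delta$ is positive and tends to zero as $\delta\to\infty$, so $\zeta$ is not concave. Choice data can therefore reject every DDM in favor of exogenous stopping, though not the reverse.

\subsection{The Uncertain-Difference Model}

In the model of FSS, the agent has independent normal priors on the two utilities and pays a constant flow cost. When the prior means are equal, her optimal policy is a DDM whose boundary is continuous and tends to zero (their Theorems 3 and 4 and Fact 3). By Theorems 1 and 4, it is a random utility model and is never logit. FSS approximate the boundary by a function of the form $1/(a_0+a_1t)$. Two such functions cross at most once, so choice probabilities at two values of $\delta$ identify $a_0$ and $a_1$.

The assumption of equal prior means cannot simply be dropped. Let $k$ be the difference in prior means at which the agent stops immediately. Give $x,y,z$ prior means $0,\,0.6k,\,1.2k$ and true utilities $2M,\,M,\,0$. She chooses $z$ over $x$ at once. In the other two menus she samples, and as $M\to\infty$ she chooses $x$ over $y$ and $y$ over $z$ with probability tending to one. This is a cycle of the kind studied by Tversky (1969), and no random utility model can generate it.

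\section{Finite Data}

\subsection{Statement of the Problem}

Now suppose that the analyst knows choice probabilities $q=(q_1,\dots,q_n)$ at utility differences $0<\delta_1<\dots<\delta_n$. A rule \emph{fits} $q$ if $p_\rho(\delta_i)=q_i$ for every $i$. We ask which data can be fitted, and what they imply at other values of $\delta$.

We answer for two classes of rules. The class $\mathcal A$ contains all rules. The class $\mathcal D$ contains the rules with no lapses and a decreasing boundary, and so corresponds to speed-accuracy complementarity.

\begin{definition}\
\begin{enumerate}
\item A rule is \emph{elementary} in $\mathcal A$ if, before the deadline, its boundary is finite at only finitely many dates, called \emph{checkpoints}. Its parameters are the date and height of each checkpoint, $H$ if it is finite, and $\lambda$ if it is positive. It is \emph{upper} if $\lambda=0$ and \emph{lower} otherwise.
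\item A rule is \emph{elementary} in $\mathcal D$ if its boundary takes finitely many values. Its parameters are the dates of the jumps and those values that lie in $(0,\infty)$. It is \emph{upper} if $b$ is initially infinite and \emph{lower} otherwise.
\end{enumerate}
In either class, the \emph{order} of an elementary rule is its number of parameters. All other rules have infinite order.
\end{definition}

Let $\Gamma_n^+$ and $\Gamma_n^-$ be the sets of upper and lower rules of order $n\ge1$. In each set the parity of $n$ determines whether there is a finite deadline, so the parameters range over an open convex subset of $\mathbb R^n$. The first cases are as follows.

\begin{center}
\begin{tabular}{c|c|l|l}
Class & $n$ & Upper & Lower\\ \hline
$\mathcal A$ & 1 & deadline (probit) & lapse (constant error rate)\\
$\mathcal A$ & 2 & one checkpoint & lapse and deadline\\
$\mathcal D$ & 1 & deadline (probit) & constant boundary (logit)\\
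$\mathcal D$ & 2 & delay, then constant boundary & constant boundary, then deadline
\end{tabular}
\end{center}

\subsection{Characterization}

\begin{theorem}
Let $\mathcal C$ be either $\mathcal A$ or $\mathcal D$. Some rule in $\mathcal C$ fits $q$ if and only if an elementary rule in $\mathcal C$ of order at most $n$ does. In that case exactly one of the following holds.
\begin{enumerate}
\item A rule of order less than $n$ fits $q$, and no other rule in $\mathcal C$ does.
\item Exactly one $g^+\in\Gamma_n^+$ and exactly one $g^-\in\Gamma_n^-$ fit $q$. At each $\delta>0$ outside the sample, every other rule in $\mathcal C$ that fits $q$ has a choice probability strictly between $p_{g^-}(\delta)$ and $p_{g^+}(\delta)$. Every value strictly between them is attained by a DDM in $\mathcal C$ that fits $q$ and has a bounded continuous boundary.
\end{enumerate}
\end{theorem}

The bounds hold because no rule in $\mathcal C$ can cross an elementary rule more times than that rule has parameters. If the two agree at $n$ points, Theorem 3 leaves no room for another crossing. The harder part is the existence of $g^+$ and $g^-$, which we obtain by a topological argument.

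The theorem gives a recursive test. Any $q_1\in(\frac12,1)$ falls under case (2). Having fitted $q_1,\dots,q_j$, solve two systems of $j$ equations in $j$ unknowns for $g^+$ and $g^-$, and compute their predictions at $\delta_{j+1}$. If $q_{j+1}$ lies outside the interval between them, the class is rejected. If it is an endpoint, the rule is identified. If it is interior, case (2) applies again.

No DDM is elementary in $\mathcal A$, so the data come from a DDM if and only if they are fitted by a rule in $\Gamma_n^+$ of that class. For $n=2k-1$ such a rule has $k-1$ checkpoints and a deadline. In the language of sequential analysis, any $2k-1$ points on the power curve of a DDM are matched by exactly one symmetric group sequential test with $k$ looks.

\section{Conclusion}

Allowing the boundary to vary over time takes the DDM beyond logit but keeps it within random utility. Its choices can always be attributed to an exogenous random clock. Once the DDM is assumed, however, they determine the boundary, and a monotone relation between speed and accuracy appears as a signed failure of the product rule.

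These results treat choice probabilities as known, and they rely on a symmetric boundary and a drift that is linear in utility. Subject to these assumptions, they give a way to test the model across data sources: the relation between speed and accuracy within one menu restricts the pattern of choices across menus.

\newpage
\appendix
\noindent{\LARGE\textbf{Appendix: Proofs}}

\section{General Results}

We use two properties of a centered Gaussian measure $\gamma$ on a separable Banach space, both consequences of its log-concavity (Borell, 1974). First, $\gamma(C+h)\le\gamma(C)$ for every symmetric convex Borel set $C$ and every $h$; this is the inequality of Anderson (1955). Second, every continuous convex function has a log-concave cdf under $\gamma$.

\subsection{The Survival Function}

Let $\varphi_t$ be the $\mathcal N(0,t)$ density. A path $f$ on $[0,t]$ \emph{survives} if $|f(s)|<b(s)$ for all $s\in(0,t]$. Let $S(t,z)$ be the probability that the bridge $s\mapsto\beta^t_s+sz/t$ survives, so that $R(t)=(1-\lambda)S(t,0)$. By lower semicontinuity, the set $D=\{(t,z):t>0,\ |z|<b(t)\}$ is open, and $b$ is bounded away from zero on $(0,t]$ for each $t<H$.

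\begin{lemma}\label{lem:S}\
\begin{enumerate}
\item $S$ is even in $z$, and $S(t,z)>0$ if and only if $(t,z)\in D$.
\item On $D$, the function $\varphi_t(z)S(t,z)$ is smooth, solves the heat equation $\partial_t=\frac12\partial_z^2$, and is real analytic in $z$.
\item $S(t,z)\le S(t,0)$. The function $S(\cdot,0)$ is decreasing and right-continuous, and $S(0+,0)=1$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of 1}: Evenness is clear, as is $S=0$ off $D$. If $(t,z)\in D$, then $t<H$, and $b$ exceeds some $a>|z|$ on an interval $[t-\epsilon,t]$. Consider the path that is zero until $t-\epsilon$ and then moves linearly to $z$. All uniformly close paths survive, and the bridge gives them positive probability.

\medskip\noindent\textbf{Proof of 2}: For $r<t$, the law of the bridge on $[0,r]$ has density $\varphi_{t-r}(z-B_r)/\varphi_t(z)$ with respect to Wiener measure. Let $\tau$ be the hitting time for $B$. Optional stopping and the limit $r\uparrow t$ give, for $(t,z)\in D$,
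\[
\varphi_t(z)S(t,z)=\varphi_t(z)-\mathbb E\big[\varphi_{t-\tau}(z-B_\tau)\mathbf 1_{\{\tau<t\}}\big].
\]
Since $(\tau,B_\tau)\notin D$, the pair $(t-\tau,z-B_\tau)$ is bounded away from the origin, locally uniformly on $D$. Outside any neighborhood of the origin, the heat kernel, extended by zero to nonpositive times, solves the heat equation and has bounded derivatives of every order. So we may differentiate under the expectation. Finally,
\[
|\varphi_r(x+iy)|=(2\pi r)^{-1/2}e^{(y^2-x^2)/2r}
\]
is bounded on $\{\max(r,|x|)\ge\epsilon,\ |y|\le\epsilon/2\}$. Hence the expectation extends holomorphically to complex $z$ near each point of $(-b(t),b(t))$.

\medskip\noindent\textbf{Proof of 3}: The surviving paths form a symmetric convex set, so Anderson's inequality gives $S(t,z)\le S(t,0)$. For $s<t$, conditioning on $\beta^t_s$ gives
\[
S(t,0)\le\mathbb E\,S(s,\beta^t_s)\le S(s,0).
\]
The function $S(\cdot,0)$ is continuous on $(0,H)$ and zero on $[H,\infty)$. It tends to $1$ at zero because $b$ is bounded away from zero there.\qed

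\subsection{Proof of Theorem 1}

By Lemma \ref{lem:S}, $R$ is the survival function of a random time $T$ with $\mathbb P[T=0]=\lambda$. Let $N$ be standard normal and independent of $T$. Fix $\delta>0$, and let $L$ be the last zero of $Z$.

The process $\hat Z_v=vZ_{1/v}$ is a Brownian motion started at $\delta$, and $1/L$ is its first zero. Hence $L$ has the law of $N^2/\delta^2$. By the strong Markov property, $W_v=\hat Z_{1/L+v}$ is a standard Brownian motion independent of $L$. For $s\le L$ we have $Z_s=sW_{1/s-1/L}$. Given $L$, this is a centered Gaussian process with covariance $s(1-s'/L)$ for $s\le s'$, that is, a Brownian bridge on $[0,L]$.

With probability $\mathbb ER(L)$ the agent does not lapse and $\tau>L$, in which case she chooses $l$. Otherwise she chooses $l$ with probability $\frac12$, by the symmetry of the bridge. Therefore
\begin{equation}\label{eq:laplace}
2p_\rho(\delta)-1=\mathbb ER(N^2/\delta^2)=\delta\int_0^\infty\frac{e^{-\delta^2t/2}}{\sqrt{2\pi t}}\,R(t)\,dt .
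\end{equation}
The middle term equals $\mathbb P[|N|<\delta\sqrt T]=2\mathbb E\Phi(\delta\sqrt T)-1$, which proves \eqref{eq:mix}. The survival function of any other time satisfying \eqref{eq:mix} also satisfies \eqref{eq:laplace}. It then equals $R$, by uniqueness of Laplace transforms and right-continuity.

Now consider a DDM. We have $T>0$ because $\lambda=0$. On $[0,s]$ the density of $\beta^t$ with respect to Wiener measure is at most $\sqrt{t/(t-s)}$. So $R(\infty)\le\mathbb P_{\delta=0}[\tau>s]$ for every $s$, and $T<\infty$. Given $Z_t$, the signal on $[0,t]$ is a bridge whatever the drift, so
\[
\mathbb P_\delta[\tau>t]=\mathbb E_\delta S(t,Z_t)\le R(t).
\]
Finally, given $T$, the difference $U(x)-U(y)$ is normal with mean $u(x)-u(y)$ and variance $1/T$. The last claim thus follows from \eqref{eq:mix}.\qed

\subsection{Comparing Two Rules}

Fix two rules, and let $\underline b=\min(b_1,b_2)$. Define
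\[
\Delta=(1-\lambda_1)S_1-(1-\lambda_2)S_2,\qquad \Delta(0,0)=\lambda_2-\lambda_1 .
\]
Fix $t>0$, write $\beta=\beta^t$, and let
\[
\sigma=\sup\{s\in(0,t]:|\beta_s|\ge\underline b(s)\},
\]
with $\sigma=0$ if the set is empty. If $\sigma>0$, the supremum is attained.

\begin{lemma}\label{lem:M}
As $s$ runs from $t$ down to $0$, the process $M_s=\Delta(s\vee\sigma,\beta_{s\vee\sigma})$ is a bounded martingale with almost surely continuous paths, started at $R_1(t)-R_2(t)$. If $M_0\ne0$, its sign is $\chi(\sigma)$.
\end{lemma}

\noindent\textbf{Proof}: Let $\mathcal G_s$ be the completed $\sigma$-field generated by $\beta$ on $[s,t]$. Then $\sigma$ is a stopping time of this reversed filtration. Let $A_i$ be the event that $\beta$ survives $b_i$, and let $Y=(1-\lambda_1)\mathbf 1_{A_1}-(1-\lambda_2)\mathbf 1_{A_2}$. Neither boundary is reached on $(\sigma,t]$, so the strong Markov property gives $M_s=\mathbb E[Y\mid\mathcal G_{s\vee\sigma}]$.

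The reversed bridge is again a Brownian bridge, and a bridge generates a Brownian filtration. So $M$ has a continuous version, which almost surely agrees with $M$ at all rational $s\ge0$. The process $M$ is itself continuous on $(\sigma,t]$ by Lemma \ref{lem:S}, and it is constant on $[0,\sigma]$. Hence the two agree everywhere.

If $\sigma=0$, then $M_0=\lambda_2-\lambda_1$. If $\sigma>0$ and $M_0>0$, then $S_1(\sigma,\beta_\sigma)>0$. So $b_1(\sigma)>|\beta_\sigma|\ge\underline b(\sigma)$, and $\chi(\sigma)=1$. The case $M_0<0$ is symmetric.\qed

\subsection{Proof of Theorem 2}

\noindent\textbf{Proof of 1}: By \eqref{eq:laplace}, choice probabilities are real analytic on $(0,\infty)$. So they agree everywhere, and $R_1=R_2$. Since $R(0+)=1-\lambda$ and $R$ is positive exactly on $(0,H)$, the rules have the same $\lambda$ and the same $H$.

The function $w=\varphi_t(z)\Delta(t,z)$ vanishes on $(0,H)\times\{0\}$. There its odd $z$-derivatives vanish by symmetry, and $\partial_z^{2k}w=2^k\partial_t^kw=0$. By analyticity in $z$, $\Delta=0$ on $D_1\cap D_2$.

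Suppose that $b_1(s)<b_2(s)$ for some $s$, necessarily less than $H$. By lower semicontinuity there are $a>b_1(s)$ and $t\in(s,H)$ such that $b_2>a$ on $[s,t]$. With positive probability, the bridge $\beta^t$ stays in $(-a,a)$ on $[s,t]$ and has $|\beta^t_s|>b_1(s)$. On this event $\sigma\in[s,t)$ and
\[
b_1(\sigma)\le|\beta^t_\sigma|<b_2(\sigma).
\]
So $M_\sigma<0$ by Lemma \ref{lem:S}, while $M=0$ on $(\sigma,t]$. This contradicts the continuity in Lemma \ref{lem:M}. Exchanging the rules gives $b_1=b_2$.

\medskip\noindent\textbf{Proof of 2}: By Theorem 1, the choice functions $p_1,p_2$ are increasing homeomorphisms of $\mathbb R$ onto $(0,1)$. With $h=p_2^{-1}\circ p_1$ we have $u_2(x)-u_2(y)=h(u_1(x)-u_1(y))$. Thus $h(a+a')=h(a)+h(a')$ whenever $a,a'\ge0$ and $a+a'$ is less than the length of the range of $u_1$. By continuity, there is $\kappa>0$ with $h(\delta)=\kappa\delta$ at all utility differences $\delta$.

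If $Z$ has drift $\delta$, then $Z_{\kappa^2t}/\kappa$ has drift $\kappa\delta$ and unit volatility. It reaches the boundary $b_1(\kappa^2t)/\kappa$ at time $\tau_1/\kappa^2$, on the same side as $Z$ reaches $b_1$. So this boundary has the same choice probabilities as $b_2$ on an interval, and part (1) applies.\qed

\subsection{Proof of Theorem 3}

We first show that every alternating pattern of signs of $f=R_1-R_2$ is also a pattern of $\chi$. Suppose that $f$ has alternating signs $e_0,\dots,e_k$ at $t_0<\dots<t_k$. Apply Lemma \ref{lem:M} with $t=t_j$. The bounded continuous martingale $e_jM$ starts at a positive value, so with positive probability it never reaches zero. Pick one such path. Let $\sigma_j$ be its value of $\sigma$, and let $\gamma_j=|\beta|$ on $[\sigma_j,t_j]$. Since $\Delta$ is even in $z$,
\begin{equation}\label{eq:path}
e_j\,\Delta(s,\gamma_j(s))>0\ \text{ for all }s\in[\sigma_j,t_j],\qquad\text{and}\qquad\chi(\sigma_j)=e_j .
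\end{equation}
In particular $\sigma_j\ne\sigma_{j+1}$. If $\sigma_{j+1}<\sigma_j$, then both $\gamma_j$ and $\gamma_{j+1}$ are defined on $[\sigma_j,t_j]$, and
\[
\gamma_j(\sigma_j)\ge\underline b(\sigma_j)>\gamma_{j+1}(\sigma_j),\qquad \gamma_j(t_j)=0\le\gamma_{j+1}(t_j).
\]
So the two paths meet, which contradicts \eqref{eq:path}. Hence $\sigma_0<\dots<\sigma_k$, as required. In particular, $f$ has $k\le m$ sign changes.

By Theorem 2, $f$ is not zero almost everywhere. By \eqref{eq:laplace}, $p_{\rho_1}-p_{\rho_2}$ is a positive multiple of
\[
I(x)=\int_0^\infty e^{-xt}\,t^{-1/2}f(t)\,dt,\qquad x=\delta^2/2 .
\]
Laguerre's rule of signs says that such a transform has at most $k$ zeros in $(0,\infty)$, counted with multiplicity (see Karlin, 1968).\footnote{This is clear for $k=0$. If $f$ changes sign at $c$, then $e^{-cx}(e^{cx}I(x))'$ is the transform with $(c-t)f(t)$ in place of $f$, which has one sign change fewer. Rolle's theorem completes the induction.}

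If $I$ has $m$ zeros, then $f$ and $\chi$ both have exactly $m$ sign changes, and they have the same first sign $e_0$. Let $t_0$ begin a longest alternating sequence for $f$. Then $e_0f\ge0$ before $t_0$, and by right-continuity $e_0f$ is bounded below by a positive constant on some interval $[t_0,t_0+2\epsilon]$. The integral of $e_0e^{-xt}t^{-1/2}f(t)$ up to $t_0+2\epsilon$ is thus at least a positive multiple of $e^{-x(t_0+\epsilon)}$, while the rest is $O(e^{-x(t_0+2\epsilon)})$. So $I(x)$ has sign $e_0$ for large $x$.\qed

\subsection{Proof of Theorem 4}

By Theorem 1, $p$ is continuous and strictly increasing, with $\frac12<p(\delta)<1$ for $\delta>0$. Fix $0<\delta_1<\delta_2$.

\medskip\noindent\textbf{Proof of 1}: The pure deadline with $\sqrt H=\zeta(\delta_1)/\delta_1$ agrees with the DDM at $\delta_1$. It crosses $b$ at most once, from above. By Theorem 3 it is strictly more accurate at $\delta_2$, so $\zeta(\delta_2)/\delta_2<\zeta(\delta_1)/\delta_1$. Hence the chord of $\zeta$ between $\delta_1$ and $\delta_2$ has a positive slope and a positive intercept, and can be written as $(\delta t+w)/\sqrt t$ with $t,w>0$.

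Let $g$ be the rule without lapses whose boundary equals $w$ at $t$ and is infinite elsewhere. It errs only if $Z_t\le-w$, so $p_g(\delta)=\Phi((\delta t+w)/\sqrt t)$. It crosses $b$ at most twice, starting above. By Theorem 3, the only zeros of $p_g-p$ are simple zeros at $\delta_1$ and $\delta_2$, and $p_g>p$ beyond $\delta_2$. So $\zeta$ lies strictly above its chord on $(\delta_1,\delta_2)$. Continuity extends strict concavity to $[0,\infty)$.

\medskip\noindent\textbf{Proof of 2}: The constant boundary $a=\ell(\delta_1)/(2\delta_1)$ agrees with the DDM at $\delta_1$. If $b$ is decreasing and not constant, it crosses $a$ at most once, from above. Theorem 3 then gives $\ell(\delta_2)>2a\delta_2$. If $b$ is increasing, the signs are reversed.

\medskip\noindent\textbf{Proof of 3}: A constant boundary $a$ gives $\ell(\delta)=2a\delta$, and by Theorem 2 no other rule does.\qed

\section{Finite Data}

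\subsection{Limits of Rules}

Write $b_j\to b$ for epi-convergence on $(0,\infty)$. This means that at each $s>0$ we have $\liminf b_j(s_j)\ge b(s)$ for every sequence $s_j\to s$, and $b_j(s_j)\to b(s)$ for some such sequence. It is implied by uniform convergence of boundaries, and by monotone pointwise convergence to a lower semicontinuous limit. Say that the $b_j$ are \emph{uniformly positive} if they have a common positive lower bound on some interval $(0,\epsilon]$.

\begin{lemma}\label{lem:limit}
Let $b_j\to b$, where $b$ is a boundary except that it need not vanish after its deadline $H$. Then along a subsequence there is $a\in[0,1]$ such that $S_j(t,0)\to aS(t,0)$ for all $t\ne H$. If the $b_j$ are uniformly positive, this holds with $a=1$ along the whole sequence.
\end{lemma}

\noindent\textbf{Proof}: Fix $t\ne H$ and let $\beta=\beta^t$. First assume uniform positivity. If $\beta$ survives $b$, then it survives $b_j$ for all large $j$. Indeed, dates at which it reaches $b_j$ cannot accumulate at $0$, and at a positive accumulation point it would reach $b$. If instead $|\beta_s|>b(s)$ for some $s<t$, then $\beta$ fails to survive $b_j$ for all large $j$.

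Almost surely one of these two cases occurs. For $t>H$, the second occurs at $s=H$. For $t<H$, we may assume that $b$ is finite somewhere on $(0,t]$, and set
\[
X=\sup_{0<s\le t}\big(|\beta_s|-b(s)\big).
\]
The first case occurs if $X<0$, and the second if $X>0$. Since $X$ is a continuous convex function of the path, its cdf is log-concave. The cdf is positive at some negative number, because $b$ is bounded away from zero on $(0,t]$. So it is continuous at zero, and $\mathbb P[X=0]=0$. Thus the survival indicators converge almost surely.

In general, choose $\eta,\epsilon>0$ with $b\ge2\eta$ on $(0,\epsilon]$. By compactness there are $\epsilon_j\downarrow0$ such that $b_j\ge\eta$ on $[\epsilon_j,\epsilon]$ for all large $j$. Let $E_j$ be the event of surviving $b_j$ up to $\epsilon_j$, and let $A$ be the event of surviving $b$ up to $t$. Apply the first part to the boundaries that are infinite before $\epsilon_j$ and equal to $b_j$ from then on. This gives
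\[
S_j(t,0)=\mathbb P[E_j\cap A]+o(1).
\]
By Blumenthal's zero-one law, $\mathbb P[A\mid\beta_s,\,s\le\epsilon_j]\to\mathbb P[A]$ in $L^1$. So $S_j(t,0)=\mathbb P[E_j]\,S(t,0)+o(1)$. On $[0,\epsilon_j]$, the density of the bridge with respect to Wiener measure tends boundedly to one. We may therefore replace $\mathbb P[E_j]$ by the Wiener probability of $E_j$, which does not depend on $t$. Take a subsequence along which that probability converges.\qed

\medskip
By \eqref{eq:laplace} and dominated convergence, the choice probabilities converge as well. If $\lambda_j\to\lambda$, their limit corresponds to the boundary $b$ with lapse probability $1-a(1-\lambda)$.

\subsection{Elementary Rules}

Fix $\mathcal C\in\{\mathcal A,\mathcal D\}$. All rules below belong to $\mathcal C$.

\begin{lemma}\label{lem:cross}
If $g$ has order $m<\infty$ and $\rho\ne g$, then $p_g-p_\rho$ has at most $m$ zeros in $(0,\infty)$. If it has $m$ distinct zeros, they are simple, and for large $\delta$ it is positive if $g$ is upper and negative if $g$ is lower.
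\end{lemma}

\noindent\textbf{Proof}: Consider $\chi$ with $g$ as the first rule. In $\mathcal A$, it can be negative only at a checkpoint of $g$, from the deadline of $g$ onward (where it cannot be positive), or at time zero if $g$ has lapses. With $k$ checkpoints, every alternating pattern of $\chi$ is therefore a subsequence of
\[
(-),\ +,\ \underbrace{-,+,\ \dots,\ -,+}_{k\text{ pairs}},\ (-).
\]
The first entry is present only if $g$ has lapses, and the last only if its deadline is finite.

In $\mathcal D$, on each step of $g$ the function $\chi$ can change only from $-$ to $+$. It cannot be negative on an infinite step or positive on a zero step. So every alternating pattern is a subsequence of $-,+,\dots,-,+$, with one pair for each step. The first entry is deleted if $g$ is upper, and the last if its deadline is finite.

In both classes the full sequence has length $m+1$, and it starts with $+$ exactly when $g$ is upper. Now apply Theorem 3.\qed

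\medskip
Let $\Psi(\rho)=(p_\rho(\delta_1),\dots,p_\rho(\delta_n))$, and let $\mathcal C_n$ be the set of rules of order at least $n$. Let $K$ consist of the point $(\frac12,\dots,\frac12)$ and the images of the rules of order less than $n$. Every rule has $p_\rho>\frac12$ on $(0,\infty)$ by \eqref{eq:laplace}, so Lemma \ref{lem:cross} gives
\begin{equation}\label{eq:disjoint}
\Psi(\mathcal C_n)\cap K=\emptyset .
\end{equation}

\begin{lemma}\label{lem:open}
Let $\Gamma$ be $\Gamma_n^+$ or $\Gamma_n^-$. Then $\Psi$ maps $\Gamma$ homeomorphically onto an open set $O\subset\mathbb R^n$, and $\partial O\subset K$.
\end{lemma}

\noindent\textbf{Proof}: By Lemma \ref{lem:limit}, $\Psi$ is continuous in the parameters. Suppose that distinct $g,g'\in\Gamma$ have the same image. By Lemma \ref{lem:cross}, $p_g-p_{g'}$ and $p_{g'}-p_g$ then have the same strict sign for large $\delta$, which is impossible. So $\Psi$ is injective on $\Gamma$, and invariance of domain gives the first claim.

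Let $q\in\partial O$ be the limit of $\Psi(g_j)$ with $g_j\in\Gamma$. Pass to a subsequence along which every parameter converges in $[0,\infty]$. The limiting parameters are not those of a rule in $\Gamma$, since $q\notin O$. The boundaries epi-converge to the function $b$ described by the limiting parameters. Here checkpoints or jumps that tend to $0$ or $\infty$ disappear, and merging checkpoints keep the lowest height.

If $b\equiv0$, then $R_j\to0$ and $q=(\frac12,\dots,\frac12)$. The same holds if the limiting lapse probability $1-a(1-\lambda)$ from Lemma \ref{lem:limit} equals one. Otherwise, setting $b$ to zero after its deadline, we get $q=\Psi(g)$ for an elementary rule $g$. It remains to check that $g$ has order less than $n$.

In $\mathcal D$, the boundaries are uniformly positive because $b\not\equiv0$, so $g$ has no lapses. Either two jump dates or two values have merged, or one of them has reached $0$ or $\infty$. So $g$ has fewer jumps or fewer values in $(0,\infty)$, and no more of either.

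In $\mathcal A$, the limit has no new checkpoints. It can acquire a lapse parameter only from a checkpoint whose date tends to zero. It can acquire a deadline parameter only from a checkpoint whose height tends to zero at a positive limiting date. Each such change replaces two parameters by one, so the order falls if any checkpoint is lost. If none is lost, then $a=1$, and the only remaining ways to leave $\Gamma$ are that the lapse parameter tends to $0$ or the deadline parameter tends to $\infty$. Either removes a parameter.\qed

\begin{lemma}\label{lem:onto}
$\Psi(\mathcal C_n)=\Psi(\Gamma_n^+)=\Psi(\Gamma_n^-)$.
\end{lemma}

\noindent\textbf{Proof}: The set $\Psi(\mathcal C_n)$ contains the nonempty open set $O$ of Lemma \ref{lem:open}, and by \eqref{eq:disjoint} it misses $\partial O$. So it suffices to show that it is connected. Each path of boundaries below is uniformly positive, and is monotone and pointwise continuous in its parameter. Hence $\Psi$ is continuous along it, by Lemma \ref{lem:limit}.

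In $\mathcal A$, take $(\lambda,b)\in\mathcal C_n$. Let $g$ be a boundary with $n$ checkpoints, all before the deadline of $b$, and with no finite deadline of its own. First follow $\min(b,g+v)$ as $v$ falls from $\infty$ to $0$. This adds or lowers checkpoints, so it cannot reduce the order. Next follow $\min(b+v,g)$ as $v$ rises from $0$ to $\infty$, and then reduce $\lambda$ to zero. In these two stages the order is at least $2n$. The path ends in $\Gamma_{2n}^+\subset\mathcal C_n$, which is connected and on which $\Psi$ is continuous.

In $\mathcal D$, take $b\in\mathcal C_n$, so that $b\not\equiv\infty$. Follow $b(t)+ve^{-t}$ as $v$ rises from $0$ to $1$, and then $\min(b(t),v)+e^{-t}$ as $v$ falls from $\infty$ to $0$. After the initial point, these boundaries are strictly decreasing where they are finite, so they have infinite order. Every such path ends at $e^{-t}$.\qed

\begin{lemma}\label{lem:smooth}
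Every $q\in\Psi(\mathcal C_n)$ is fitted by a DDM of infinite order with a bounded continuous boundary.
\end{lemma}

\noindent\textbf{Proof}: Rules in $\Gamma_n^+$ have no lapses, so we identify them with their boundaries. For $g\in\Gamma_n^+$ and an integer $j\ge1$, let
\[
g^j(t)=\min\Big\{(j-t)^+,\ \inf_{s>0}\big(g(s)+j|t-s|\big)\Big\}.
\]
This is a bounded, continuous, nonconstant boundary with a finite deadline, and it is decreasing if $g$ is. So it defines a DDM of infinite order in $\mathcal C$.

For fixed $j$, the function $g^j$ varies continuously in the uniform norm with the parameters of $g$. As $j\to\infty$, it increases to $g$. By \eqref{eq:laplace} and Lemma \ref{lem:limit}, $\Psi(g^j)$ is therefore continuous in $g$ and increases to $\Psi(g)$. By Dini's theorem, the convergence is uniform on compact subsets of $\Gamma_n^+$.

By Lemmas \ref{lem:open} and \ref{lem:onto}, there is a closed ball $V\subset\Psi(\Gamma_n^+)$ centered at $q$. For $y\in V$, let $g_y\in\Gamma_n^+$ be the preimage of $y$. For large $j$, the continuous map $y\mapsto q+y-\Psi(g_y^j)$ sends $V$ into itself. By Brouwer's theorem it has a fixed point, at which $\Psi(g_y^j)=q$.\qed

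\subsection{Proof of Theorem 5}

Suppose that some rule fits $q$. If one of order less than $n$ does, then by Lemma \ref{lem:cross} it is the only one, which is case (1). Otherwise $q\in\Psi(\mathcal C_n)$, and Lemmas \ref{lem:open} and \ref{lem:onto} give the existence and uniqueness of $g^+$ and $g^-$.

Let $\rho$ be any other rule that fits $q$. By Lemma \ref{lem:cross}, both $p_{g^+}-p_\rho$ and $p_\rho-p_{g^-}$ have simple zeros at $\delta_1,\dots,\delta_n$, have no other zeros, and are positive for large $\delta$. They therefore have the same strict sign at every other $\delta>0$. This proves the bounds.

For sharpness, fix $\delta>0$ outside the sample and add it as an extra observation. Let $O'\subset\mathbb R^{n+1}$ be the image of $\mathcal C_{n+1}$ for the enlarged sample, with the new coordinate written last, and let $J=\{y:(q,y)\in O'\}$. The set $J$ is open by Lemmas \ref{lem:open} and \ref{lem:onto}, and it is nonempty by Lemma \ref{lem:smooth}. By the previous paragraph, it lies strictly between $p_{g^-}(\delta)$ and $p_{g^+}(\delta)$.

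If $y$ is a boundary point of $J$, then $(q,y)\in\partial O'$. By Lemma \ref{lem:open}, $(q,y)$ is fitted by a rule of order at most $n$, which must be $g^+$ or $g^-$. Hence $J$ is the whole open interval between their predictions. Lemma \ref{lem:smooth}, applied to the enlarged sample, supplies the required DDM for each $y\in J$.\qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Anderson, T. W. (1955): ``The Integral of a Symmetric Unimodal Function over a Symmetric Convex Set and Some Probability Inequalities,'' \emph{Proceedings of the American Mathematical Society}, 6.

Anderson, T. W. (1960): ``A Modification of the Sequential Probability Ratio Test to Reduce the Sample Size,'' \emph{Annals of Mathematical Statistics}, 31.

Andrews, D. F., and C. L. Mallows (1974): ``Scale Mixtures of Normal Distributions,'' \emph{Journal of the Royal Statistical Society B}, 36.

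Angenent, S. (1988): ``The Zero Set of a Solution of a Parabolic Equation,'' \emph{Journal f\"ur die reine und angewandte Mathematik}, 390.

Baldassi, C., S. Cerreia-Vioglio, F. Maccheroni, M. Marinacci, and M. Pirazzini (2020): ``A Behavioral Characterization of the Drift Diffusion Model and Its Multialternative Extension for Choice under Time Pressure,'' \emph{Management Science}, 66.

Borell, C. (1974): ``Convex Measures on Locally Convex Spaces,'' \emph{Arkiv f\"or Matematik}, 12.

Ekstr\"om, E., and S. Janson (2016): ``The Inverse First-Passage Problem and Optimal Stopping,'' \emph{Annals of Applied Probability}, 26.

Fudenberg, D., W. Newey, P. Strack, and T. Strzalecki (2020): ``Testing the Drift-Diffusion Model,'' \emph{Proceedings of the National Academy of Sciences}, 117; arXiv:1908.05824.

Fudenberg, D., P. Strack, and T. Strzalecki (2015): ``Stochastic Choice and Optimal Sequential Sampling,'' arXiv:1505.03342.

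Fudenberg, D., P. Strack, and T. Strzalecki (2018): ``Speed, Accuracy, and the Optimal Timing of Choices,'' \emph{American Economic Review}, 108.

Karlin, S. (1968): \emph{Total Positivity}, Stanford University Press.

Karlin, S., and W. J. Studden (1966): \emph{Tchebycheff Systems}, Interscience.

Luce, R. D. (1959): \emph{Individual Choice Behavior}, Wiley.

Matano, H. (1982): ``Nonincrease of the Lap-Number of a Solution for a One-Dimensional Semilinear Parabolic Equation,'' \emph{Journal of the Faculty of Science, University of Tokyo IA}, 29.

Pitman, J., and M. Yor (1981): ``Bessel Processes and Infinitely Divisible Laws,'' in \emph{Stochastic Integrals}, Lecture Notes in Mathematics 851, Springer.

Stefanski, L. A. (1991): ``A Normal Scale Mixture Representation of the Logistic Distribution,'' \emph{Statistics and Probability Letters}, 11.

Tversky, A. (1969): ``Intransitivity of Preferences,'' \emph{Psychological Review}, 76.

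Wald, A. (1947): \emph{Sequential Analysis}, Wiley.

Webb, R. (2019): ``The (Neural) Dynamics of Stochastic Choice,'' \emph{Management Science}, 65.
\par}

\end{document}
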